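\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal X}
\newcommand{\Pc}{\mathcal P}
\newcommand{\R}{\mathcal R}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\mz}{\mathfrak m_0}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}

\title[Correlated equilibria against progressive deviations]{Approximate correlated equilibria against progressive deviations: degenerate dynamics and the rate $N^{-1/4}$}
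\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider symmetric games with finitely many states, actions and periods, in which a deviating player observes the empirical measure of the population. Bonesini, Campi and Fischer built approximate $N$-player correlated equilibria from a correlated solution of the mean field game, assuming non-degenerate dynamics, a finitely supported solution and a conditional independence property. We remove the first two hypotheses. We also show that the third can be replaced by a local regularity condition on the transitions, which always holds if they do not depend on the measure. For Lipschitz data, a uniform version of this condition, and positive masses bounded away from zero, the regret and the distance to the solution are $O(N^{-1/4})$. An example shows that no mediator can improve the order of their sum. For two-period Lipschitz games with a fully supported initial law, we characterize the positive differentiable first-step transitions for which every solution can be approximated.
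\end{abstract}
\maketitle

\section{Introduction}

This paper concerns the passage from a correlated solution of a mean field game (MFG) to approximate correlated equilibria of the $N$-player game, in the discrete model of \cite{CF,BCF}. We ask which solutions can be approximated when a deviating player watches the population, and how fast.

MFGs go back to \cite{HMC,LL}; see \cite{CD} for a systematic account. Their relation to finite games depends on what the players observe. For closed-loop Nash equilibria of diffusion games this relation is studied by Lacker \cite{La} and by Lacker and Le Flem \cite{LLF}, whose construction of approximate equilibria uses a common signal. In a correlated equilibrium, as defined by Aumann \cite{Au74,Au87}, signals are private. A mediator draws a strategy profile and tells each player only her own component. Obedience may then rely on the players not learning the rest of the draw.

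Campi and Fischer \cite{CF} proved convergence and approximation theorems for correlated solutions when all strategies are \emph{restricted}, that is, depend only on time and the player's own state. For policies of the same kind, Muller et al.\ \cite{Mu} obtained, under suitable conditions, an error of order $N^{-1/2}$. Coarse correlated equilibria in continuous time are treated in \cite{CCF,CCT}. The closest work to ours is that of Bonesini, Campi and Fischer \cite{BCF}, where deviations may use the history of the empirical measure. Their main theorem \cite[Theorem 6.2]{BCF} states that conditionally independent recommendations form an $\varepsilon_N$-correlated equilibrium with $\varepsilon_N\to0$. It gives no rate. Besides continuity, it requires positive transition probabilities (A1), finite support of the solution (R1), and a condition (R2) under which the recommendation for time $t$ uses the flow only up to time $t+1$.

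Without (R2) there is a real obstacle. Two scenarios of the mediator can produce the same flow up to time $t+1$ through different actions. They cannot be told apart in the MFG, but the fluctuations of the empirical measure may distinguish them. We determine how well this information can be hidden. Our error is the sum of the regret and of the distance between the empirical measure of trajectories and its mean field counterpart. The results are as follows.
\begin{itemize}
\item[-] Under (R2), the theorem of \cite{BCF} holds without (A1) and (R1). For Lipschitz data the error is $O(N^{-1/2})$ (Theorem~\ref{main}(a)).
\item[-] Without (A1), (R1) and (R2), a solution can be approximated provided its flow hides actions only at \emph{regular} measures (Theorem~\ref{main}(b)). Regularity is a local condition on the transitions. It allows vanishing probabilities, and it allows the number of controllable directions to jump. It is automatic for transitions that do not depend on the measure.
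\item[-] The error is $O(N^{-1/4})$ if the data are Lipschitz, regularity holds in a uniform form, and the positive masses of the flow are bounded away from zero (Theorem~\ref{main}(c)). The exponent is optimal among all correlated suggestions, already in a three-state game satisfying (A1) and (R1) (Theorem~\ref{rate}).
\item[-] Fix a fully supported initial law and a Lipschitz first-step transition that is positive and differentiable there. All solutions of all two-period Lipschitz games with these data can be approximated if and only if an explicit tangency condition holds (Theorem~\ref{iff}). In particular, (R2) cannot simply be deleted from the theorem of \cite{BCF}, whatever suggestions are used.
\end{itemize}
We do not claim that regularity is necessary for each individual solution to be approximable.

Our mediator adds a small common perturbation to the recommendations, and cancels its effect on later periods. Noise has been used to protect private types in large mediated games by Kearns et al.\ \cite{KPRRU}; here it protects the mediator's own draw. The key estimate, Lemma~\ref{key}, compares mixtures of multinomial laws and needs no lower bound on the transition probabilities. Its proof uses the convolution calculus of multinomial approximation, for which see Roos \cite{Ro}.

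Section~\ref{prelim} fixes the notation. Sections~\ref{Ngame} and~\ref{mfg} describe the two games, and Section~\ref{hidden} introduces regular measures. The main theorem is stated and proved in Section~\ref{approx}. Section~\ref{toy} contains the lower bounds, and Appendix~\ref{app} the probabilistic estimates.

\section{Preliminaries and notation}\label{prelim}

The state space $\X$ and the action set $\Gamma$ are finite, each with at least two elements. The horizon is $T\in\mathbb N$ and the initial distribution is $\mz\in\Pc(\X)$. We write $x^{(t)}=(x_0,\dots,x_t)$, and $\#E$ for the cardinality of $E$. For a vector, an array or a signed measure on a countable set, $|\cdot|$ is the sum of the absolute values of the entries. For non-negative arrays, $h(q,q')=\big(\sum(\sqrt q-\sqrt{q'})^2\big)^{1/2}$ is the Hellinger distance. Orthogonality and singular values refer to the Euclidean structure.

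A player in state $x$ who takes action $a$ at time $t$, facing the measure $m$, moves according to $p_t(x,a,m)\in\Pc(\X)$. She pays $f(t,x,m,a)$, and $F(x,m)$ at time $T$. We write $p_t(m)$ for the array $(p_t(x,a,m))_{x,a}$, and refer to the following assumptions.
\begin{itemize}
\item[\textbf{(C)}] $p_t$, $f$ and $F$ are continuous in $m$.
\item[\textbf{(L)}] $p_t$, $f$ and $F$ are Lipschitz in $m$.
\item[\textbf{(A1)}] All transition probabilities are strictly positive.
\end{itemize}
Only (C) is a standing assumption. In \cite{BCF}, $p_t(x,a,m)$ is the law of $\Psi(t,x,m,a,\xi)$ with $\xi$ uniform, and the hypotheses (A2) and (A3) made there imply (C). Conversely, under (L), inverting distribution functions gives a model satisfying (A2) and (A3).

We fix a concave increasing modulus of continuity $\omega$ for $p_t$, $f$ and $F$, with $\omega(r)\ge r$ and $\omega(0+)=\omega(0)=0$. It is subadditive. Under (L) we take it linear.

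\section{The $N$-player game}\label{Ngame}

Let $X^j_t$ and $u^j_t$ be the state and the action of player $j$. Let $\mu^N_t$ be the empirical measure of all states, and $\mu^{j,N}_t$ that of all states but the $j$-th. A \emph{progressive strategy} gives $u^j_t$ as a function of $(X^j_s,\mu^{j,N}_s)_{s\le t}$. The finite set $\R$ of \emph{restricted strategies} consists of the maps $\varphi(t,x)\in\Gamma$.

A \emph{correlated suggestion} $\gamma^N$ is the law of an $N$-tuple of progressive strategies, drawn at time $0$. The initial states are i.i.d.\ with law $\mz$ and independent of this draw. Given the past, the players move independently, with laws $p_t(X^j_t,u^j_t,\mu^{j,N}_t)$. The cost of player $i$ is
\[
J^N_i=\E\Big[\sum_{t=0}^{T-1}f(t,X^i_t,\mu^{i,N}_t,u^i_t)+F(X^i_T,\mu^{i,N}_T)\Big].
\]
A \emph{deviation} of player $i$ selects a progressive strategy as a function of her own recommendation and of an independent randomization.

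\begin{definition}
The \emph{regret} $\varepsilon(\gamma^N)$ is the largest reduction of her cost that a player can obtain by deviating while the others obey.
\end{definition}

Thus $\gamma^N$ is an $\varepsilon$-correlated equilibrium in the sense of \cite{BCF} exactly when $\varepsilon(\gamma^N)\le\varepsilon$. Conditioning on the randomization shows that deterministic deviations suffice to compute the regret. When everybody obeys, $\Lambda^N$ denotes the empirical measure of the trajectories $(X^{j,(T)},u^{j,(T-1)})$, and $\pi^N_t$ that of the pairs $(X^j_t,u^j_t)$.

\section{The mean field game}\label{mfg}

Let $(\Phi,\mu)$ have law $\rho(d\varphi,dm)=\rho_1(d\varphi|m)\rho_2(dm)$ on $\R\times\Pc(\X)^{T+1}$. The representative player starts from $X_0\sim\mz$, independent of $(\Phi,\mu)$. Given $(\Phi,\mu)$ and her past, she moves with law $p_t(X_t,u_t,\mu_t)$. Her cost is as above, with $\mu$ in place of the empirical measure. She \emph{obeys} if $u_t=\Phi(t,X_t)$, and $J(\rho)$ is the resulting cost.

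\begin{definition}[\cite{BCF}]
The law $\rho$ is a \emph{correlated solution} if:
\begin{itemize}
\item[\textbf{(Opt)}] every control for which $u_t$ is a Borel function of $(\Phi,X^{(t)},\mu^{(t)})$ costs at least $J(\rho)$;
\item[\textbf{(Con)}] under obedience, $\Law(X_t\,|\,\mu)=\mu_t$ for all $t$.
\end{itemize}
\end{definition}

\begin{remark}\label{random}
By Fubini's theorem, (Opt) extends to controls that also depend on a random element independent of $(\Phi,\mu)$, of $X_0$ and of the player's noise.
\end{remark}

Let $\Pb_m$ describe the obedient player given $\mu=m$. Under $\Pb_m$, let $\Lambda(m)$ be the law of her trajectory $(X,u)$, and $\pi_t(m)$ the law of $(X_t,u_t)$.

\begin{definition}
Let $\Delta(\gamma^N,\rho)$ be the infimum of $\E|\Lambda^N-\Lambda(\mu)|$ over all couplings of $\Lambda^N$ and $\mu$. Set
\[
\err(\gamma^N,\rho)=\varepsilon(\gamma^N)+\Delta(\gamma^N,\rho),\qquad
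\mathcal E_N(\rho)=\inf_{\gamma^N}\err(\gamma^N,\rho).
\]
The solution $\rho$ is \emph{attainable} if $\mathcal E_N(\rho)\to0$.
\end{definition}

The average cost of the players is, up to $O(\omega(1/N))$, the expectation of a function of $\Lambda^N$ with modulus $O(\omega)$. By (Con), the same function of $\Lambda(\mu)$ has expectation $J(\rho)$. Jensen's inequality therefore gives, for symmetric $\gamma^N$ and obedient players,
\begin{equation}\label{obey}
|J^N_1-J(\rho)|\le C_0\,\omega\big(\Delta(\gamma^N,\rho)+1/N\big).
\end{equation}
Here and below, $C_0$ denotes constants that depend only on the game.

\section{Hidden actions and regular measures}\label{hidden}

For $S\subset\X$, let $D_S$ be the space of arrays $\kappa\in\mathbb R^{S\times\Gamma}$ with $\sum_a\kappa(x,a)=0$ for each $x$. An array $q=(q_{xa})_{x\in S,a\in\Gamma}$ of probability vectors on $\X$ defines the linear map
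\[
A_q:D_S\to\mathbb R^\X,\qquad A_q\kappa=\sum_{x,a}\kappa(x,a)\,q_{xa}.
\]
It turns a reallocation of actions into the resulting change of the next distribution. Given $t$ and $m\in\Pc(\X)$, take $S=\supp m$, restrict all arrays to rows in $S$, and put $A_{t,m}=A_{p_t(m)}$.

For a correlated solution, choose a Borel version of $\pi^\circ_t=\E[\pi_t(\mu)\,|\,\mu^{(t+1)}]$ and set $\kappa_t=\pi_t-\pi^\circ_t$. We call $\kappa_t$ the \emph{hidden part} of the actions. By (Con), both $\pi_t$ and $\pi_t^\circ$ have state marginal $\mu_t$ and are carried to $\mu_{t+1}$ by $p_t(\mu_t)$. Hence
\begin{equation}\label{kernel}
\kappa_t\in\ker A_{t,\mu_t}\quad\text{almost surely.}
\end{equation}

Let $\M_{t,m}$ be the compact set of arrays $q$ with $\rank A_q\le\rank A_{t,m}$. Define
\[
\lambda_t(m;r,s)=\sup\ h\big((p_t(x,a,\nu^x))_{x\in S,a\in\Gamma},\ \M_{t,m}\big).
\]
The supremum is over families $(\nu^x)_{x\in S}$ in $\Pc(\X)$ with $|\nu^x-m|\le r$ and $|\nu^x-\nu^{x'}|\le s$. The measure may depend on $x$ because a player does not count herself. The function $\lambda_t(\cdot\,;r,s)$ is Borel, since it is upper semicontinuous on each set where the support and the rank are constant.

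\begin{definition}
The measure $m$ is \emph{$t$-regular} if $\lambda_t(m;r,r)=0$ for some $r>0$, or if (L) holds and $\lambda_t(m;r,r^2)=o(r)$ as $r\to0$.
\end{definition}

Let $\Pi$ be the orthogonal projection onto the range $V$ of $A_{t,m}$. Let $P_q$ be the orthogonal projection of $D_S$ onto $\ker(\Pi A_q)$.

\begin{lemma}\label{proj}
Suppose that the non-zero singular values of $A_{t,m}$ are at least $\eta>0$. There are $c,C>0$, depending only on $\eta$, $\#\X$ and $\#\Gamma$, such that $q\mapsto P_q$ is $C$-Lipschitz on $\{|q-p_t(m)|\le c\}$. If $q$ lies in this set and in $\M_{t,m}$, then $A_qP_q=0$ and the non-zero singular values of $A_q$ are at least $\eta/2$.
\end{lemma}

\begin{proof}
For small $c$, the map $M=\Pi A_q:D_S\to V$ is onto and its $\dim V$ singular values are at least $\eta/2$. Then $P_q=I-M^*(MM^*)^{-1}M$ is Lipschitz. If $\rank A_q\le\dim V$, then $A_q$ and $M$ have the same kernel, and the singular values of $A_q$ dominate those of $M$.
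\end{proof}

\begin{proposition}\label{criteria}
Each of the following conditions implies that $m$ is $t$-regular.
\begin{itemize}
\item[i)] The differences $p_t(x,a,\cdot)-p_t(x,a',\cdot)$ do not depend on the measure.
\item[ii)] The rank of $A_{t,m}$ is $\min\{\dim D_S,\#\X-1\}$.
\item[iii)] Assumption (L) holds, the entries of $\sqrt{p_t}$ are Lipschitz near $m$, and $A_{p_t(\nu)}:D_S\to\mathbb R^\X$ has the same rank for all $\nu$ near $m$.
\item[iv)] Assumption (L) holds, $p_t$ is positive and differentiable at $m$, and
\begin{equation}\tag{T}
\sum_{x,a}\kappa(x,a)\,D_mp_t(x,a,m)[y]\in V
\end{equation}
for all $\kappa\in\ker A_{t,m}$ and all $y\in\mathbb R^\X$ with zero sum.
\end{itemize}
\end{proposition}

\begin{proof}
In cases i) and ii), $\lambda_t(m;\cdot,\cdot)=0$. In case iii), comparison with $p_t(\nu^x)$ for one fixed $x$ gives
\begin{equation}\label{Cs}
\lambda_t(m;r,s)\le Cs\quad\text{for small } r.
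\end{equation}
In case iv), $\sqrt{p_t}$ is Lipschitz near $m$, so it suffices to show that $q=p_t(\nu)$ is within $o(|\nu-m|)$ of $\M_{t,m}$. By Lemma~\ref{proj} and (T),
\[
A_qP_q=(I-\Pi)(A_q-A_{t,m})P_q=(I-\Pi)(A_q-A_{t,m})P_{p_t(m)}+O(|\nu-m|^2)=o(|\nu-m|).
\]
Fix $a_*\in\Gamma$ and put $e_{xa}=A_qP_q(\delta_{(x,a)}-\delta_{(x,a_*)})$. These vectors have zero sum and size $o(|\nu-m|)$. By positivity, $q-e$ is an array of probability vectors with $h(q,q-e)=o(|\nu-m|)$. Finally, $A_{q-e}=A_q(I-P_q)$ has rank at most $\dim V$.
\end{proof}

\begin{remark}
Cases i)--iii) allow vanishing transition probabilities, and case iv) allows the rank to jump. For instance, take $\X=\Gamma=\{0,1\}$ and $p_t(x,a,m)(1)=\frac12+a\,(m(1)-\frac12)^2$. The uniform measure satisfies (T), although the rank is $0$ there and $1$ elsewhere.
\end{remark}

\section{Approximate $N$-player correlated equilibria}\label{approx}

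We consider four conditions on a correlated solution. The first two are those of \cite{BCF}.
\begin{itemize}
\item[\textbf{(R1)}] The flow $\mu$ takes finitely many values.
\item[\textbf{(R2)}] One can realize $\Phi(t,\cdot)=\psi_t(Z,\mu^{(t+1)})$ for all $t$, with $\psi_t$ Borel and $Z$ uniform and independent of $\mu$.
\item[\textbf{(R3)}] Almost surely, for each $t\le T-2$, either $\kappa_t=0$ or $\mu_t$ is $t$-regular.
\item[\textbf{(R4)}] There is $\eta\in(0,1)$ such that, almost surely and for each $t\le T-2$:
\begin{itemize}
\item[1)] the positive entries of $\mu_t$ are at least $\eta$;
\item[2)] if $\kappa_t\ne0$, the non-zero singular values of $A_{t,\mu_t}$ are at least $\eta$;
\item[3)] if $\kappa_t\neq0$, then $\lambda_t(\mu_t;r,r^3)\le r^3/\eta$ for $0<r\le\eta$.
\end{itemize}
\end{itemize}
Under (R2), $\pi_t(\mu)$ is a function of $\mu^{(t+1)}$. So all $\kappa_t$ vanish and (R3) holds.

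\begin{theorem}\label{main}
Assume (C), and let $\rho$ be a correlated solution.
\begin{itemize}
\item[(a)] Under (R2), the suggestions $\gamma^N=\int\rho_1(\cdot|m)^{\otimes N}\rho_2(dm)$ satisfy $\err(\gamma^N,\rho)\to0$. If (L) also holds, then $\err(\gamma^N,\rho)\le C_0N^{-1/2}$.
\item[(b)] Under (R3), there are symmetric suggestions $\gamma^N$ with $\err(\gamma^N,\rho)\to0$.
\item[(c)] Under (L) and (R4), there are symmetric suggestions with
\[
\err(\gamma^N,\rho)\le CN^{-1/4},
\]
where $C$ depends only on the game and on $\eta$.
\end{itemize}
In (b) and (c), each player is told to follow a restricted strategy, except that she plays a fixed action when her current state is nearly empty. Under (A1) this exception is unnecessary, and $\gamma^N\in\Pc(\R^N)$.
\end{theorem}

Part (a) contains the main theorem of \cite{BCF}. Parts (b) and (c) have the following consequence.

\begin{corollary}\label{cor}
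Assume (L). For each $t\le T-2$, suppose that $\sqrt{p_t}$ is Lipschitz and that, for each non-empty $S\subset\X$, the rank of $A_{p_t(\nu)}:D_S\to\mathbb R^\X$ does not depend on $\nu$. Then every correlated solution is attainable. Moreover, $\mathcal E_N(\rho)\le CN^{-1/4}$ if (R1) or (A1) holds. Under (A1), $C$ does not depend on $\rho$. The hypotheses on $p_t$ hold for all transitions that do not depend on the measure, including deterministic ones.
\end{corollary}

\begin{proof}
Proposition~\ref{criteria} iii) gives (R3), and \eqref{Cs} holds uniformly in $m$, which gives (R4)\,3). Constancy of the rank and compactness give (R4)\,2). Condition (R4)\,1) follows from (R1). It also follows from (A1), since then $\mu_t(x)\ge\min p_{t-1}>0$ for $t\ge1$, while $\mu_0=\mz$.
\end{proof}

We turn to the proof of the theorem. By symmetry, it is enough to consider a deterministic deviation $w$ of player~$1$. Write $n=N-1$ and $\nu_t=\mu^{1,N}_t$. An opponent in state $x$ faces
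\[
\nu^x_t=\nu_t+(\delta_{X^1_t}-\delta_x)/n .
\]
Let $\ell_t$ be the $\Pb_m$-law of $(\Phi,X^{(t)},u^{(t-1)})$, and put $Y^j_t=(\Phi_j,X^{j,(t)},u^{j,(t-1)})$. Here the $\Phi_j$ are, given $\mu$, i.i.d.\ with law $\rho_1(\cdot|\mu)$.

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Given $\mu=m$, apply Lemma~\ref{lln} to $(Y^j)_{j\ge2}$ and the laws $\ell_t$. By (Con), $|\mu^{j,N}_t-m_t|\le e_t+2/n$, so its hypothesis holds with $c=1$. Whatever player $1$ does, we get $\E\,\omega(|\nu_t-\mu_t|)\le\beta_N$. We also get $\Delta(\gamma^N,\rho)\le C_0\beta_N$. This much does not use (R2).

Now let the representative player of the MFG simulate $n$ opponents. She draws independent initial states, noises and copies $Z_j$ of $Z$. Opponent $j$ uses $\psi_t(Z_j,\mu^{(t+1)})$ at time $t$, and treats her as player $1$. The simulated measure $\hat\nu_t$ is a function of these draws, of her past states and of $\mu^{(t)}$. She applies $w$ to $\Phi$, to her states and to $\hat\nu^{(t)}$. By Remark~\ref{random}, this costs at least $J(\rho)$.

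Given $\mu$, the simulated and the true systems differ only in the transitions of player $1$, which use $\mu_t$ instead of $\nu_t$. By Lemma~\ref{chain}, their laws differ by at most $T\beta_N$ on average over $\mu$. Replacing $\nu_t$ by $\mu_t$ in the costs contributes at most $(T+1)\beta_N$. Hence $w$ costs at least $J(\rho)-C_0\beta_N$, and \eqref{obey} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b) and (c)]
Fix $\eta\in(0,1)$ and $a_*\in\Gamma$. Let $G$ be the set of flows satisfying 1) and 2) of (R4) for all $t\le T-2$. Constants $C$ depend only on the game and on $\eta$. We choose first a large constant $B\ge\#\Gamma$, and then a small $\delta_0>0$. The constants that determine $B$ will not depend on $B$. For $0<\delta\le\delta_0$, define
\[
d_0=0,\qquad \alpha_t=B\big(\delta+\omega(d_t)\big),\qquad d_{t+1}=d_t+\omega(d_t)+2\alpha_t .
\]
Then $\delta\le\alpha_t\le d_T$ for $t<T$, and $d_T\to0$ as $\delta\to0$. Under (L), $d_T\le C\delta$. We take $\delta_0$ so small that $d_T<\eta/4$, and that all arrays to which Lemma~\ref{proj} is applied below lie in its neighbourhood.

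\medskip\noindent\emph{Step 1: The correlated suggestion.}
Let $W_t(x,\cdot)$, for $t\le T-2$ and $x\in\X$, be independent copies of the random vector $W$ of Appendix~\ref{app}. For a flow $m$ and $x\in S_t=\supp m_t$, put
\[
\sigma_t(x,a)=\frac{\pi_t(x,a)}{m_t(x)},\qquad
\tau^\circ_t(x,a)=(1-\alpha_t)\frac{\pi^\circ_t(x,a)}{m_t(x)}+\frac{\alpha_t}{\#\Gamma}.
\]
The rows of $\tau_t^\circ+\delta W_t$ are probability vectors, and $\tau_t^\circ$ depends only on $m^{(t+1)}$. For $m\in G$ and $(\nu,q)$ near $(m_t,p_t(m_t))$, set
\[
\tau_t(\nu,q)(x,a)=\tau^\circ_t(x,a)+(1-\alpha_t)\frac{(P_q\kappa_t)(x,a)}{\nu(x)} .
\]
This map is $C$-Lipschitz by Lemma~\ref{proj}, and it is constant if $\kappa_t=0$. By \eqref{kernel}, its value at $(m_t,p_t(m_t))$ is $(1-\alpha_t)\sigma_t+\alpha_t/\#\Gamma$.

Given $m\in G$ and $(W_t)$, we define recursively an auxiliary player. She starts with independent $\Phi\sim\rho_1(\cdot|m)$ and $\bar X_0\sim\mz$. Let $\bar m_t$ be the law of $\bar X_t$, and put
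\[
\bar\sigma_t(x,a)=\Pb(\Phi(t,x)=a\,|\,\bar X_t=x),\qquad \bar\tau_t=\tau_t(\bar m_t,p_t(\bar m_t)).
\]
Define the array $\chi_t$, with rows indexed by $S_t$, by
\begin{equation}\label{chi}
(1-\alpha_t)\bar\sigma_t+\alpha_t\chi_t=\bar\tau_t+\delta W_t .
\end{equation}
At time $t\le T-2$, she plays $a_*$ if $\bar X_t\notin S_t$. Otherwise she plays $\Phi(t,\bar X_t)$ with probability $1-\alpha_t$, and a draw from $\chi_t(\bar X_t,\cdot)$ with probability $\alpha_t$. At time $T-1$ she obeys $\Phi$. She moves according to $p_t(\bar m_t)$. Let $\bar\ell_t$ be the law of $(\Phi,\bar X^{(t)},\bar u^{(t-1)})$. It depends only on $m$ and $(W_s)_{s<t}$.

We check by induction that the construction makes sense and that
\begin{equation}\label{shadow}
|\bar\ell_t-\ell_t|\le d_t .
\end{equation}
Given \eqref{shadow} at time $t$, we have $|\bar\sigma_t-\sigma_t|+|\bar\tau_t-\tau_t(m_t,p_t(m_t))|\le C\omega(d_t)$. So the rows of $\chi_t$, which sum to one, differ from the uniform law by at most $C(\omega(d_t)+\delta)/\alpha_t=C/B$. For large $B$, all entries of $\chi_t$ are at least $1/(2\#\Gamma)$. In particular,
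\begin{equation}\label{room}
\bar\tau_t+\delta W_t\ge B\delta/(2\#\Gamma)\quad\text{entrywise.}
\end{equation}
Under $\ell_t$ the current state lies in $S_t$. There the one-step kernels of the auxiliary and the obedient players differ by at most $2\alpha_t+\omega(d_t)$. This gives \eqref{shadow} at time $t+1$.

The mediator draws $\mu$, the $\Phi_j$ and the $W_t$. If $\mu\in G$, then independently for each $j$ and each $t\le T-2$, with probability $\alpha_t$, he redraws the entries $\Phi_j(t,x)$, $x\in S_t$, from $\chi_t(x,\cdot)$. If $\mu\notin G$ he changes nothing. Call the result $\Phi'_j$. The recommendation to player $j$ is
\begin{equation}\label{cut}
u^j_t=\begin{cases}a_*&\text{if } t\le T-2\text{ and }\mu^{j,N}_t(X^j_t)<\eta/2,\\ \Phi'_j(t,X^j_t)&\text{otherwise.}\end{cases}
\end{equation}
The first line serves only to make players outside $S_t$ choose $a_*$. Under (A1) there are no such players, and it can be omitted.

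From now on we replace $\Phi_1'$ by $\Phi_1$. Whatever the deviation, this changes the law of the game by at most $2Td_T$. Let $\F_t$ be generated by $\mu$, all the $\Phi_j$, the states up to time $t$, and the variables $W_s$ and the redrawings for $s<t$. Then $u^1_t$ is $\F_t$-measurable, and $W_t$ is independent of $\F_t$.

\medskip\noindent\emph{Step 2: Law of large numbers.}
Condition on $\mu=m\in G$ and on all the $W_t$. Let $e_t$ be the distance between $\bar\ell_t$ and the empirical measure of $(Y^j_t)_{j\ge2}$. Then $|\mu^{j,N}_t-\bar m_t|\le e_t+2/n$. If this distance is below $\eta/4$, the first line of \eqref{cut} applies exactly outside $S_t$. Thus Lemma~\ref{lln} applies with $c=1+8/\eta$. Whatever player $1$ does,
\begin{equation}\label{e}
\E[\omega(e_t+2/n)\,|\,\mu=m]\le\beta_N,\qquad
\E[\omega(|\nu_t-m_t|)\,|\,\mu=m]\le\beta_N+\omega(d_T).
\end{equation}
The sequence $\beta_N$ does not depend on $\delta$. We assume henceforth that $\beta_N\le\delta\le\delta_0$. Together with \eqref{shadow} at time $T$, this yields
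\begin{equation}\label{Delta}
\Delta(\gamma^N,\rho)\le2\rho_2(G^c)+Cd_T .
\end{equation}

\medskip\noindent\emph{Step 3: The next empirical measure reveals little.}
Fix $t\le T-2$, and put $n_x=n\nu_t(x)$ and $q_{xa}=p_t(x,a,\nu^x_t)$. In the polynomial notation of Appendix~\ref{app}, set
\[
Q(\tau,q)=\E_{W_t}\prod_{x\in S_t}\Big(\sum_a(\tau+\delta W_t)(x,a)\,q_{xa}\Big)^{n_x},\qquad
Q_t=Q(\tau^\circ_t,q)\prod_{x\notin S_t}q_{xa_*}^{\,n_x}.
\]
Factors with $n_x=0$ are omitted. The law $Q_t$ is defined for almost every flow, and it is a function of $(\nu_t,X^1_t,m^{(t+1)})$ only. Let
\[
\lambda^N_t(m)=\one_{\{\kappa_t\ne0\}}\,\lambda_t(m_t;2d_T,2/n).
\]

\begin{claim}\label{step}
On $\{\mu=m\}$, with $m\in G$,
\[
\big|\Law(n\nu_{t+1}\,|\,\F_t)-Q_t\big|\le C\Big(\frac{\omega(e_t+2/n)+n^{-1/2}}{\delta}+\sqrt n\,\lambda^N_t(m)\Big).
\]
\end{claim}

\begin{proof}[Proof of Claim~\ref{step}]
Write $\lambda=\lambda^N_t(m)$. The left side is at most $2$, so we may assume that $\omega(e_t+2/n)\le\delta$ and $\lambda\le n^{-1/2}\le\delta$. Then $\nu_t$ and the $\nu^x_t$ are within $2d_T<\eta/2$ of $m_t$. Hence $n_x\ge\eta n/2$ for $x\in S_t$, and the first line of \eqref{cut} applies exactly outside $S_t$. The opponents outside $S_t$ contribute the same independent factor to both laws, and we discard it.

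For $x\in S_t$, the empirical law of $\Phi_j(t,x)$ among the opponents in $x$ is within $Ce_t$ of $\bar\sigma_t(x,\cdot)$. Given $\F_t$, the action counts in different states are independent. Apply Lemma~\ref{counts} in each state and use \eqref{chi}. The next state counts are obtained from the action counts through a Markov kernel, so their law is within $C(e_t+n^{-1/2})/\delta$ of $Q(\bar\tau_t,q)$. If $\kappa_t=0$, then $\bar\tau_t=\tau^\circ_t$ and we are done.

Otherwise, choose $\tilde q\in\M_{t,m_t}$ with $h(q,\tilde q)\le\lambda$, and let $\tilde\tau=\tau_t(\nu_t,\tilde q)$. Since $|q-\tilde q|\le C\lambda$, we have
\[
|\tilde\tau-\bar\tau_t|\le C\big(\omega(e_t+2/n)+\lambda\big)\le 2C\delta ,
\]
with $C$ independent of $B$. By \eqref{room}, for large $B$ the rows of $\tilde\tau+\delta W_t$ are probability vectors. We now compare successive terms in the list
\[
Q(\bar\tau_t,q),\quad Q(\bar\tau_t,\tilde q),\quad Q(\tilde\tau,\tilde q),\quad Q(\tau_t^\circ,\tilde q),\quad Q(\tau_t^\circ,q).
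\]
The first and last differences are at most $2\sqrt n\,\lambda$. Indeed, $h^2$ is jointly convex and subadditive over products, and $|\cdot|\le2h$ for probability laws. The second difference comes from a translation of the smooth density of $W_t$. It is at most $C|\tilde\tau-\bar\tau_t|/\delta$, and $\lambda/\delta\le\sqrt n\,\lambda$. For the third, Lemma~\ref{proj} shows that
\[
\big(\nu_t(x)(\tilde\tau-\tau_t^\circ)(x,a)\big)_{x,a}=(1-\alpha_t)P_{\tilde q}\kappa_t\in\ker A_{\tilde q},
\]
and that the non-zero singular values of $A_{\tilde q}$ are at least $\eta/2$. Lemma~\ref{key} then bounds this difference by $C/(\delta\sqrt n)$.
\end{proof}

\noindent\emph{Step 4: Simulation in the mean field game.}
The representative player draws $\hat\nu_0$ as the empirical measure of $n$ independent samples from $\mz$. For $t\le T-2$, once she has seen $\mu_{t+1}$, she draws $n\hat\nu_{t+1}$ from $Q_t$ evaluated at $(\hat\nu_t,X_t,\mu^{(t+1)})$. She applies $w$ to the recommendation \eqref{cut} built from $\Phi$, to her own states and to $\hat\nu^{(t)}$. By Remark~\ref{random}, this costs at least $J(\rho)$.

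Given $\mu=m\in G$, compare $(\Phi,X^{(T)},\hat\nu^{(T-1)})$ with $(\Phi_1,X^{1,(T)},\nu^{(T-1)})$. The initial laws agree. In both systems, the player's move and the next measure are conditionally independent given the past. Lemma~\ref{chain}, Claim~\ref{step} and \eqref{e} bound the distance between the two laws by
\[
C\Big(\omega(d_T)+\beta_N/\delta+\sqrt n\sum_{t\le T-2}\lambda^N_t(m)\Big).
\]
By \eqref{e}, replacing $\nu_t$ by $m_t$ in the costs contributes at most $C\omega(d_T)$. For $m\notin G$ we use the boundedness of the costs. We thus obtain a lower bound on the cost of $w$, which together with \eqref{obey} and \eqref{Delta} gives
\begin{equation}\label{master}
\err(\gamma^N,\rho)\le C_0\,\omega(\rho_2(G^c))
+C\Big(\omega(d_T)+\frac{\beta_N}{\delta}+\int_G\min\Big\{1,\sqrt n\sum_{t\le T-2}\lambda^N_t\Big\}\,d\rho_2\Big).
\end{equation}

For (b), take $\delta=R\beta_N$ with $R\ge1$ fixed. If $m_t$ is regular of the first kind, $\lambda^N_t(m)=0$ for large $N$. If it is regular of the second kind, then $r=2d_T$ satisfies $2/n\le r^2$ and $r\le CRn^{-1/2}$, so $\sqrt n\,\lambda^N_t(m)\to0$. By (R3) and dominated convergence, the upper limit of \eqref{master} is at most $C_0\omega(\rho_2(G^c))+C/R$. Now $\rho_2(G^c)\to0$ as $\eta\to0$. Letting $R\to\infty$ and then $\eta\to0$, a diagonal choice of the parameters proves (b).

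For (c), $\rho_2(G)=1$ and $\beta_N=Cn^{-1/2}$. Take $\delta=n^{-1/4}$. For large $N$, the radius $r=2d_T\le Cn^{-1/4}$ satisfies $r\le\eta$ and $2/n\le r^3$. So $\sqrt n\,\lambda^N_t\le Cn^{-1/4}$ by (R4), and \eqref{master} is at most $CN^{-1/4}$. The remaining values of $N$ are covered by enlarging $C$.
\end{proof}

\section{Two toy examples}\label{toy}

Both lower bounds use the same second period, in which any public hint about the mediator's draw is valuable.

Let $T=2$, let $\mz$ have full support, and let $p_0$ be Lipschitz. Fix $\kappa\in\ker A_{0,\mz}$ with $\kappa\ne0$ and $2|\kappa(x,a)|\le\mz(x)/\#\Gamma$ for all $x,a$. Fix also a state $y^*$ and distinct actions $a^+,a^-$. Let $p_1(x,a,m)$ give mass $3/4$ to $y^*$ if $a=a^+$, and mass $1/4$ otherwise. The remaining mass is uniform on the other states. Set
\[
f=0,\qquad F(x,m)=\one_{\{x=y^*\}}\,\big(8-24\,m(y^*)\big).
\]
If a fraction $H$ of the others plays $a^+$ at time $1$, then switching to $a^+$ lowers the expected cost by $6H-1$.

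Let $\theta\in\{0,1\}$ be a fair coin, and let $I\in\{0,1\}$ satisfy $\Pb(I=1|\theta)=\theta/2$. Given $(\theta,I)$, draw the actions $\Phi(0,x)$ independently, with laws $1/\#\Gamma+2I\kappa(x,\cdot)/\mz(x)$. Let $\Phi(1,\cdot)=a^+$ if $I=1$, and $\Phi(1,\cdot)=a^-$ otherwise. Let $\mu_t$ be the law of $X_t$ given $\theta$, and call the resulting law $\rho^\kappa$. Then
\[
\pi_0=\pi^*+\theta\kappa,\qquad\text{where }\pi^*(x,a)=\mz(x)/\#\Gamma .
\]
So $\mu_1$ is deterministic, while $\mu_2(y^*)=(1+\theta)/4$ determines $\theta$. This proves (Con).

For (Opt), note that the first action affects neither the cost nor the player's information about $\theta$. We have $H=\theta/2$. A player with $I=1$ knows that $H=1/2$, and prefers $a^+$. A player with $I=0$ assigns probability $1/3$ to $\theta=1$, and is indifferent. Thus $\rho^\kappa$ is a correlated solution, and it satisfies (R1).

Let $\gamma^N$ be any correlated suggestion, and let all players obey. Let $\F_0$ be generated by the recommendations and the initial states. Choose $\theta^N\in\{0,1\}$ to minimize $|\pi^N_0-\pi^*-\theta^N\kappa|$, with ties resolved as $0$. This variable is $\F_0$-measurable.

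\begin{lemma}\label{predict}
Put $\epsilon=\err(\gamma^N,\rho^\kappa)$. There is $C$, independent of $N$ and $\gamma^N$, such that
\[
\E|\pi^N_0-\pi^*-\theta^N\kappa|\le\epsilon,\qquad |\Pb(\theta^N=1)-\tfrac12|\le C\epsilon,
\]
and such that every function $\Upsilon$ of $(\mu^N_0,\mu^N_1)$ with values in $[-1,1]$ satisfies
\begin{equation}\label{nopred}
\big|\E[(2\theta^N-1)\Upsilon]\big|\le C(\epsilon+1/N).
\end{equation}
\end{lemma}

\begin{proof}
Use an optimal coupling in the definition of $\Delta$. The first bound is then immediate. The event $\theta^N\ne\theta$ forces $|\pi_0^N-\pi^*-\theta\kappa|\ge|\kappa|/2$, so it has probability at most $2\epsilon/|\kappa|$. This gives the second bound.

Every player can compute $\Upsilon$ at time $1$. Let player $i$ obey at time $0$, and at time $1$ replace her recommended action by $a^+$ with probability $(1+\Upsilon)/2$. Let $H^N$ be the fraction of players whose recommended action at time $1$ is $a^+$. Averaging the gains over $i$ gives
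\[
\E\big[\tfrac12(1+\Upsilon)(1-H^N)(6H^N-1)\big]\le\epsilon+C/N .
\]
Now $\E|H^N-\theta/2|\le\epsilon$, and $(1-\theta/2)(3\theta-1)=2\theta-1$ has mean zero. Hence $\E[(2\theta-1)\Upsilon]\le C(\epsilon+1/N)$. Apply this to $\pm\Upsilon$, and replace $\theta$ by $\theta^N$.
\end{proof}

\subsection{The tangency condition is necessary}

\begin{theorem}\label{iff}
Let $\mz$ have full support. Let $p_0$ be Lipschitz, and positive and differentiable at $\mz$. The following are equivalent.
\begin{itemize}
\item[i)] Condition (T) holds for $t=0$ and $m=\mz$.
\item[ii)] In every two-period game satisfying (L), with initial law $\mz$ and first transition $p_0$, every correlated solution is attainable.
\end{itemize}
If i) fails, then $\liminf_N\mathcal E_N(\rho^\kappa)>0$ for a suitable $\kappa$.
\end{theorem}

\begin{proof}
Proposition~\ref{criteria} iv) and Theorem~\ref{main}(b) show that i) implies ii). Suppose that (T) fails. Then there are $\kappa\in\ker A_{0,\mz}$ and $g\in[-1,1]^\X$, orthogonal to the range of $A_{0,\mz}$, such that
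\[
l(y)=\sum_{x,a}\kappa(x,a)\langle D_mp_0(x,a,\mz)[y],g\rangle
\]
is a non-zero linear form on the vectors with zero sum. Rescale $\kappa$ so that $\rho^\kappa$ is defined. Let $l_*$ be the same form with $\pi^*$ in place of $\kappa$. By orthogonality, $b(x)=\langle p_0(x,a,\mz),g\rangle$ does not depend on $a$. Put
\[
Y=\sqrt N(\mu^N_0-\mz),\qquad U=\sqrt N\big(\langle\mu^N_1,g\rangle-\langle\mu^N_0,b\rangle\big).
\]

Suppose that $\err(\gamma^N,\rho^\kappa)\to0$ along a subsequence. The variables $Y$ are tight. Differentiability and Lemma~\ref{predict} give
\[
\E[U|\F_0]=l_*(Y)+\theta^Nl(Y)+R_N,\qquad \operatorname{Var}(U|\F_0)\le1,
\]
where $R_N\to0$ in probability. Set $\Upsilon=0$ if $|l(Y)|<8$. Otherwise, set $\Upsilon=1$ if $(U-l_*(Y))/l(Y)\ge1/2$, and $\Upsilon=-1$ if not.

On the event $\{|l(Y)|\ge8,\ |R_N|\le2\}$, we can have $\Upsilon\ne2\theta^N-1$ only if $|U-\E[U|\F_0]|\ge2$. By Chebyshev's inequality, this has conditional probability at most $1/4$. Therefore
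\[
\E[(2\theta^N-1)\Upsilon]\ge\tfrac12\Pb(|l(Y)|\ge8)-o(1).
\]
Since $\mz$ has full support, $l(Y)$ converges in law to a non-degenerate Gaussian variable. So the right side has a positive limit, which contradicts \eqref{nopred}.
\end{proof}

\begin{remark}
Take $\X=\Gamma=\{0,1\}$, $\mz$ uniform, and $p_0(x,a,m)(1)=\frac12+\frac a2(m(1)-\frac12)$. Then (T) fails. The resulting game and solution satisfy every hypothesis of \cite[Theorem 6.2]{BCF} except (R2), and the solution is not attainable. For the suggestions used in that theorem, $\Delta\to0$ by the first paragraph of the proof of Theorem~\ref{main}(a). Their regret therefore stays bounded away from zero.
\end{remark}

\subsection{The rate $N^{-1/4}$ is optimal}

Let $\X=\{-1,0,1\}$ and $\Gamma=\{0,1\}$, and let $\mz$ be uniform. With $b(x)=(2+x)/6$, define
\[
p_0(x,a)(0)=b(x),\qquad p_0(x,a)(\pm1)=\frac{1-b(x)}2\pm\frac{2a-1}8,\qquad
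\kappa(x,a)=\frac{x(2a-1)}{12}.
\]
The transitions are positive and do not depend on the measure. The difference $p_0(x,1)-p_0(x,0)$ is the same for all $x$, so $\kappa\in\ker A_{0,\mz}$.

\begin{theorem}\label{rate}
In this game there are $c,C>0$ such that, for all large $N$,
\[
cN^{-1/4}\le\mathcal E_N(\rho^\kappa)\le CN^{-1/4}.
\]
\end{theorem}

\begin{proof}
The upper bound is Corollary~\ref{cor}. For the lower bound, suppose that $\err(\gamma^N,\rho^\kappa)=o(N^{-1/4})$ along a subsequence. Set
\[
U=\frac1{\sqrt N}\sum_j\big(\one_{\{X^j_1=0\}}-b(X^j_0)\big),\qquad
M=\frac1N\sum_jX^j_1,\qquad \Upsilon=\sin(U)\sin(N^{1/4}M).
\]
These are functions of $(\mu^N_0,\mu^N_1)$. Put $\bar M=\E[M|\F_0]$ and $U'=\sqrt N(M-\bar M)$. Under $p_0(x,a)$, the next state has mean $(2a-1)/4$, and its covariance with the indicator of $0$ is $-b(x)(2a-1)/4$. Consequently,
\[
\bar M=\sum_{x,a}\pi^N_0(x,a)\frac{2a-1}4,\qquad
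c_N:=\E[UU'|\F_0]=-\sum_{x,a}\pi^N_0(x,a)\frac{b(x)(2a-1)}4 .
\]
With $\pi^*+\theta\kappa$ in place of $\pi^N_0$, these expressions equal $0$ and $-\theta/72$. By Lemma~\ref{predict}, $N^{1/4}\bar M\to0$ and $c_N+\theta^N/72\to0$ in probability, and $\Pb(\theta^N=1)\to1/2$. Moreover, $s_N^2:=\E[U^2|\F_0]=\langle\mu^N_0,b(1-b)\rangle$ converges in probability to a constant $s^2$.

Given $\F_0$, the pair $\sqrt N(U,U')$ is a sum of $N$ independent, centred, bounded vectors $(\zeta_j,\zeta'_j)$. Taylor's formula gives, conditionally on $\F_0$,
\[
\E e^{i\zeta_j/\sqrt N}=1-\frac{\E\zeta_j^2}{2N}+O(N^{-3/2}),\qquad
\E\big[\zeta'_je^{i\zeta_j/\sqrt N}\big]=\frac{i\,\E[\zeta_j\zeta'_j]}{\sqrt N}+O(N^{-1}).
\]
Multiplying these expansions and taking imaginary parts, we obtain
\[
\E[\sin U|\F_0]=O(N^{-1/2}),\qquad \E[U'\sin U|\F_0]=c_Ne^{-s_N^2/2}+O(N^{-1/2}),
\]
with deterministic constants. Now expand $\sin(N^{1/4}\bar M+N^{-1/4}U')$ to first order in $U'$. Since $\E[U'^2|\F_0]\le1$,
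\[
\E[\Upsilon|\F_0]=N^{-1/4}\cos(N^{1/4}\bar M)\,c_Ne^{-s_N^2/2}+O(N^{-1/2}).
\]
By bounded convergence, $N^{1/4}\E[(2\theta^N-1)\Upsilon]\to-e^{-s^2/2}/144\ne0$. This contradicts \eqref{nopred}.
\end{proof}

\begin{remark}
The lower bound concerns the sum of the regret and of the distance to the solution, and it covers all progressive recommendations. In contrast, the order $N^{-1/2}$ of Theorem~\ref{main}(a) is already forced by $\E|\mu^N_0-\mz|$ whenever $\mz$ is not a Dirac mass.
\end{remark}

\appendix
\section{Auxiliary estimates}\label{app}

The first two lemmas are standard. As before, $n=N-1$.

\begin{lemma}\label{lln}
Let $(Y^j_t)_{t\le T}$, $2\le j\le N$, be adapted processes with values in fixed finite sets, and let the $Y^j_0$ be i.i.d.\ with law $\ell_0$. Let $\ell_{t+1}=\ell_tK_t$ for deterministic Markov kernels $K_t$. Let $e_t$ be the distance between $\ell_t$ and the empirical measure of $(Y^j_t)_j$. Suppose that, given the past, the $Y^j_{t+1}$ are independent, with laws within $c\,\omega(e_t+2/n)$ of $K_t(Y^j_t,\cdot)$. Then
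\[
\E\,\omega(e_t+2/n)\le\beta_N\qquad(t\le T),
\]
where $n^{-1/2}\le\beta_N\to0$, and $\beta_N$ depends only on $N$, $c$, $\omega$, $T$ and the sizes of the sets. If $\omega$ is linear, one can take $\beta_N=Cn^{-1/2}$.
\end{lemma}

\begin{proof}
The empirical measure of $n$ independent variables is within $Cn^{-1/2}$ of its mean in expectation. Markov kernels contract $|\cdot|$. By Jensen's inequality,
\[
\E e_0\le Cn^{-1/2},\qquad \E e_{t+1}\le Cn^{-1/2}+\E e_t+c\,\omega(\E e_t+2/n).
\]
Iterate, and apply Jensen's inequality once more.
\end{proof}

\begin{lemma}\label{chain}
Let $O$ be an $(\F_t)$-adapted process with finitely many values. Let $\hat O$ have the same initial law, and transition kernels $\hat K_t(\hat O^{(t)})$. Then
\[
|\Law(O)-\Law(\hat O)|\le\sum_t\E\big|\Law(O_{t+1}|\F_t)-\hat K_t(O^{(t)})\big|.
\]
\end{lemma}

\begin{proof}
Consider the process that follows $O$ up to time $t$ and uses the kernels $\hat K$ afterwards. Changing $t$ to $t+1$ changes its law by at most $\E|\Law(O_{t+1}|O^{(t)})-\hat K_t(O^{(t)})|$. Sum over $t$ and use Jensen's inequality.
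\end{proof}

We identify a finitely supported signed measure on count vectors in $\mathbb N^E$ with its generating polynomial in $(z_e)_{e\in E}$. A vector $g\in\mathbb R^E$ is identified with $\sum_eg(e)z_e$. Products are convolutions, so $|HH'|\le|H||H'|$. For $g\in\Pc(E)$, the power $g^k$ is the law of a multinomial vector $(k_e)$ with $k$ trials. Comparing coefficients gives, when $g(e)>0$,
\begin{equation}\label{smooth}
|(z_e-g)g^{k-1}|=\E\Big|\frac{k_e}{kg(e)}-1\Big|\le\frac1{\sqrt{k\,g(e)}}.
\end{equation}

Fix a random vector $W$ in the hyperplane $\{w\in\mathbb R^\Gamma:\sum_aw_a=0\}$, with a smooth density supported in $\{|w|\le1\}$. For a direction $\zeta$ in this hyperplane and a polynomial $H(w)$ whose coefficients are smooth in $w$, integration by parts gives
\begin{equation}\label{ibp}
|\E\,\partial_\zeta H(W)|\le C|\zeta|\sup_{w\in\supp W}|H(w)| .
\end{equation}

\begin{lemma}\label{counts}
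Let $k\ge1$ players have prescribed actions with empirical law $\hat\sigma$. Let $\alpha\in(0,1)$, and let $\chi=\chi^0+\delta W/\alpha$ be almost surely a probability vector on $\Gamma$. Given $W$, each player independently replaces her action, with probability $\alpha$, by a draw from $\chi$. For every $\sigma\in\Pc(\Gamma)$, the law of the action counts is within
\[
C\big(|\hat\sigma-\sigma|+k^{-1/2}\big)/\delta
\]
of $\E[((1-\alpha)\sigma+\alpha\chi)^k]$. The constant depends only on the law of $W$.
\end{lemma}

\begin{proof}
In both laws, condition on the binomial number $M$ of replacements, and put $R_M=\E_W[\chi^M]$. The laws become $H_MR_M$ and $\sigma^{k-M}R_M$. Here $H_M$ is the law of the counts in a sample of size $k-M$, drawn without replacement from the prescribed actions. With $\zeta=\delta_a-\delta_{a'}$,
\[
(z_a-z_{a'})\chi^M=\frac{\alpha}{\delta(M+1)}\,\partial_\zeta\chi^{M+1}.
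\]
By \eqref{ibp}, moving one unit from $a'$ to $a$ therefore changes $R_M$ by at most $C\alpha/(\delta(M+1))$. Independent count vectors with laws $H_M$ and $\sigma^{k-M}$ have the same total. Their expected distance is at most $k|\hat\sigma-\sigma|+C\sqrt k$, since each coordinate has variance at most $k$. To conclude, use $\E[1/(M+1)]\le1/(\alpha(k+1))$.
\end{proof}

\begin{lemma}\label{key}
Let $S\subset\X$ and $c>0$, and let $n_x$, $x\in S$, be integers with $cn\le n_x\le n$. Let $q$ be an array of probability vectors such that the non-zero singular values of $A_q$ are at least $c$. Let $W(x,\cdot)$, $x\in S$, be independent copies of $W$. Suppose that the rows of $\tau^0+\delta W$ and $\tau^1+\delta W$ are almost surely probability vectors, and that
\[
\kappa(x,a):=\frac{n_x}{n}(\tau^1-\tau^0)(x,a)\quad\text{satisfies}\quad A_q\kappa=0 .
\]
Then $Q(\tau)=\E\prod_{x\in S}\big(\sum_a(\tau+\delta W)(x,a)q_{xa}\big)^{n_x}$ satisfies
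\[
|Q(\tau^1)-Q(\tau^0)|\le\frac{C}{\delta\sqrt n},
\]
where $C$ depends only on $c$, $\#\X$ and the law of $W$.
\end{lemma}

\begin{proof}
For $s\in(0,1)$, put $\tau^s=(1-s)\tau^0+s\tau^1$ and $\bar s=\min\{s,1-s\}$. Define
\[
g_x=\sum_a(\tau^s+\delta W)(x,a)q_{xa},\qquad v_x=\sum_a\kappa(x,a)q_{xa},\qquad
H_x=g_x^{n_x-1}\prod_{i\ne x}g_i^{n_i}.
\]
Then
\begin{equation}\label{deriv}
\partial_sQ(\tau^s)=n\,\E\sum_{x\in S}v_xH_x,\qquad \sum_{x\in S}v_x=0 .
\end{equation}
The vector $g_x$ interpolates between two probability vectors whose difference is $(n/n_x)v_x$. Hence
\begin{equation}\label{mass}
|v_x(y)|\le1,\qquad n_xg_x(y)\ge n\bar s\,|v_x(y)|\qquad(y\in\X).
\end{equation}

\emph{Step 1: Summation along a tree.}
Give the edge $e=\{x,x'\}$ of the complete graph on $S$ the weight
\[
c_e=\max_{y\in\X}\min\{|v_x(y)|,|v_{x'}(y)|\}\le1 .
\]
Choose a rooted spanning tree of maximal total weight. For an edge $e=\{x,x'\}$ of the tree, with $x$ the child, let $S_e$ be the subtree rooted at $x$. Put $v_e=\sum_{i\in S_e}v_i$. Since the $v_x$ sum to zero,
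\begin{equation}\label{abel}
\sum_{x\in S}v_xH_x=\sum_{e=\{x,x'\}}v_e\,(H_x-H_{x'}).
\end{equation}
By maximality, every edge joining $S_e$ to its complement has weight at most $c_e$. Since also $v_e=-\sum_{i\notin S_e}v_i$, we have for each $y$
\[
|v_e(y)|\le\#S\,\min\Big\{\max_{i\in S_e}|v_i(y)|,\ \max_{i\notin S_e}|v_i(y)|\Big\}\le\#S\,c_e .
\]
In particular, edges of weight zero do not contribute to \eqref{abel}. The vector $v_e$ is the image under $A_q$ of the restriction of $\kappa$ to the rows in $S_e$. By the bound on the singular values, we can write
\begin{equation}\label{zeta}
v_e=A_q\zeta,\qquad \zeta\in D_S,\qquad|\zeta|\le Cc_e ,
\end{equation}
where $\zeta$ does not depend on $W$.

\emph{Step 2: Smoothing by the players' noise.}
Fix a tree edge with $c_e>0$, and let $y$ attain the maximum that defines $c_e$. We have
\[
H_x-H_{x'}=\big((z_y-g_x)-(z_y-g_{x'})\big)\,g_x^{n_x-1}g_{x'}^{n_{x'}-1}\prod_{i\ne x,x'}g_i^{n_i}.
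\]
By \eqref{smooth} and \eqref{mass}, for every value of $W$,
\begin{equation}\label{noise}
|H_x-H_{x'}|\le2(n\bar sc_e)^{-1/2}.
\end{equation}

\emph{Step 3: Smoothing by the mediator's noise.}
Write $v_e=\sum_{i\in S}l_i$, with $l_i=\sum_a\zeta(i,a)q_{ia}$. Let $\partial_i$ be the derivative with respect to $W(i,\cdot)$ in the direction $\zeta(i,\cdot)$. Then $\partial_ig_i=\delta l_i$, and the other factors do not depend on this row. Let $k_i$ and $k_i'$ be the exponents of $g_i$ in $H_x$ and in $H_{x'}$. Both belong to $\{n_i-1,n_i\}$, and
\[
l_i(H_x-H_{x'})=\frac1\delta\,\partial_i\Big[g_i\Big(\frac{H_x}{k_i+1}-\frac{H_{x'}}{k'_i+1}\Big)\Big].
\]
By \eqref{noise}, the expression in square brackets has norm at most
\[
\frac{|H_x-H_{x'}|}{n_i}+\frac1{n_i^2}\le\frac Cn\,(n\bar sc_e)^{-1/2}.
\]
Now \eqref{ibp} and \eqref{zeta} give
\[
n\,\big|\E[v_e(H_x-H_{x'})]\big|\le\frac{Cc_e}{\delta\sqrt{n\bar sc_e}}\le\frac{C}{\delta\sqrt{n\bar s}}.
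\]
Sum over the edges, using \eqref{deriv} and \eqref{abel}. The lemma follows because $\bar s^{-1/2}$ is integrable on $(0,1)$.
\end{proof}

\end{document}
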